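# Nonlinear Functional Estimation with Sublinear Memory: Estimator Design and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the measurement history a stable functional estimator for a nonlinear discrete-time system must retain. Functional detectability ($\delta$-IOOS) is known to be equivalent to the existence of a robustly stable estimator, but the known general construction stores all $t$ past measurements. We consider estimators with continuous memory updates, where the model and the noise estimates are fixed in advance. For uniformly Lipschitz systems, we show that $O(\sqrt t)$ stored numbers suffice under a decay condition on the detectability gain. This condition holds under exponential detectability and for bounded outputs. If the system is also piecewise polynomial, with bounded degree and number of pieces, a linear filter with $O(\log t)$ states and a static read-out suffice. In the exponential case, the estimator retains the detectability constant and approaches the detectability rate. Both orders are optimal in the worst case, and no sublinear order can be guaranteed if the Lipschitz or the decay condition is dropped. In particular, exponential functional detectability does not guarantee a fixed-order estimator with continuous updates. The results concern memory, not computation time.

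## 1 Introduction

A function of the state of a dynamical system can often be recovered from noisy measurements even when the state itself cannot. Muntwiler, Köhler and Zeilinger [1] characterized this situation for general nonlinear systems: a robustly stable functional estimator exists if and only if the system is incrementally input/output-to-output stable ($\delta$-IOOS). Their estimator is based on full information estimation (FIE), so its memory grows linearly with time. They left open whether estimators of reduced order exist for this class [1, Sec. 5.1]. In this paper, we determine the worst-case growth of the required order for two broad classes of systems.

### 1.1 Related Work

Linear functional observers originate in [2]. Their existence is characterized in [3], and their minimal order is studied in [4]. For nonlinear systems, observers of fixed order are available under structural conditions, such as linearizable error dynamics [5] or invertibility and backward distinguishability [6].

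For state estimation, the appropriate detectability notion is incremental input/output-to-state stability [7]. In its exponential form, it permits moving horizon estimation (MHE) with a fixed horizon [8, 9], since an earlier state estimate can summarize the discarded data. In functional estimation, no reliable state estimate need exist.

The results closest to ours are the equivalence in [1, Cor. 10] and the MHE scheme in [10]. The latter treats state estimation with unknown parameters and guarantees practical stability, with an offset that decreases with the horizon. To our knowledge, neither a sublinear memory bound nor an unbounded lower bound was known for the setting of [1].

Several of our tools are borrowed. The envelope formula is McShane's [11]. Keeping old data in geometrically growing blocks is a technique from data streams [12]. Random projection of low-dimensional sets is classical, see [13], and [14] for polynomial images. Reusing coordinates for well-separated scales is an idea of Assouad [15]. Bounding continuous encoders by the Borsuk–Ulam theorem is standard in nonlinear approximation [16], and was recently applied to recurrent memories in [17].

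### 1.2 Contribution

We strengthen the equivalence of [1] by bounding the order of the estimator. Throughout, memory updates are continuous, and the model and noise estimates are design data (Section 3). The worst-case orders are as follows.

| $\delta$-IOOS systems | Sufficient order (Theorem 12) | Necessary order (Theorem 14) |
|---|---|---|
| Uniformly Lipschitz, with gain decay | $O(\sqrt t)$ | $\Omega(\sqrt t)$ |
| In addition piecewise polynomial | $O(\log t)$ | $\Omega(\log t)$ at powers of two |
| Without the Lipschitz or the decay condition | $O(t)$ | no $o(t)$ bound holds |

The upper bounds hold for the full stability notion of [1], without an offset (Section 4). They need neither compactness nor the existence of minimizers. They rest on the observation that old measurements may be reconstructed with an exponentially amplified error, because detectability discounts that error again.

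The lower bounds apply to every estimator in our class that keeps the error bounded under bounded noise (Section 5). The $\sqrt t$ bound already holds for a scalar time-invariant system. Section 6 discusses the scope of the results.

### 1.3 Notation

We write $\|\cdot\|$ for the maximum norm, $[v]_i$ for the $i$-th entry of $v$, and $r_+=\max\{r,0\}$. Time intervals contain integers only. The class $\mathcal{KL}$ consists of the functions $\beta(r,k)$ that are continuous, strictly increasing and zero at zero in $r\ge0$, and that are non-increasing with limit zero in the integer $k\geq0$. Changing the norm affects only the constants below.

## 2 Problem Setup

Consider the system
$$x_{t+1}=f(x_t,w_t,t),\qquad y_t=h(x_t,w_t,t),\qquad z_t=\phi(x_t),\tag{1}$$
with state $x_t\in\mathbb X\subseteq\mathbb R^{n_x}$, noise $w_t\in\mathbb W\subseteq\mathbb R^{n_w}$ and measurement $y_t\in\mathbb R^{n_y}$. The quantity to be estimated is $z_t\in\mathbb R^{n_z}$. A *solution on $[t_0,t]$* consists of states and values $z_j$ up to time $t$, and noises and measurements up to time $t-1$, that satisfy (1) and the constraints. We use two regularity conditions, neither of which involves $\phi$.

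**Assumption 1 (Lipschitz system).** There are $L\ge2$ and a set $\mathbb D\supseteq\mathbb X$ such that, for all $t$, the maps $f(\cdot,\cdot,t)$ and $h(\cdot,\cdot,t)$ are $L$-Lipschitz on $\mathbb D\times\mathbb W$, and $f(\cdot,\cdot,t)$ maps this set into $\mathbb D$.

If $f$ and $h$ are Lipschitz on $\mathbb X\times\mathbb W$ uniformly in $t$, this holds with $\mathbb D=\mathbb R^{n_x}$ after a componentwise extension [11]. The extension does not change the solutions.

**Assumption 2 (Piecewise polynomial system).** There are integers $J,p\ge1$ such that, for every $t$ and $w\in\mathbb W$, there are $J$ polynomial maps of degree at most $p$, one of which agrees with $x\mapsto(f,h)(x,w,t)$ at each point of $\mathbb D$.

Together, the two assumptions cover, e.g., continuous piecewise affine systems and polynomial systems on compact invariant sets with bounded noise.

## 3 Functional Estimation and Detectability

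This section recalls the notions of [1] and adds a measure of memory.

### 3.1 Order of an Estimator

An estimator receives a prior $\bar x_{t_0}\in\mathbb X$, noise estimates $\bar w_j\in\mathbb W$, and data $\bar y_j\in\mathbb R^{n_y}$. Usually, $\bar w_j=0$ and $\bar y_j=y_j$.

**Definition 3 (Estimator of order $d$).** Let $d=(d_k)_{k\ge0}$. An estimator of order $d$ assigns to each $t_0$, $\bar x_{t_0}$ and $(\bar w_j)_{j\ge t_0}$ an initial value $\xi_{t_0}$ and a recursion
$$\xi_{t+1}=F_t(\xi_t,\bar y_t),\qquad \hat z_t=G_t(\xi_t),\qquad \xi_t\in\mathbb R^{d_{t-t_0}},\tag{2}$$
such that each $F_t$ is continuous and $\hat z_t$ does not depend on $\bar w_j$ for $j\ge t$.

This is a special case of [1, Def. 2]. FIE has order $d_t=n_yt$, with $F_t$ appending the new sample.

**Remark 4 (What is counted).** The order counts the numbers that depend on the measurements. The model, the prior and $\bar w$ are known in advance. Some regularity of $F_t$ is needed, since otherwise one real number could encode the entire record. No regularity of $G_t$ is required.

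### 3.2 Input-to-Output Stability

For a solution and a data record, define
$$\varepsilon_{t_0-1}=\|x_{t_0}-\bar x_{t_0}\|,\qquad \varepsilon_j=\max\{\|w_j-\bar w_j\|,\|y_j-\bar y_j\|\},\quad j\ge t_0 .$$

**Definition 5 (Stability [1, Def. 3]).** An estimator is incrementally input-to-output stable ($\delta$-IOS) if there is $\beta\in\mathcal{KL}$ such that
$$\|z_t-\hat z_t\|\le\max_{t_0-1\le j<t}\beta(\varepsilon_j,t-1-j)\tag{3}$$
for all $t\ge t_0\ge0$, all solutions, and all $\bar x_{t_0},\bar w,\bar y$. It is exponentially $\delta$-IOS with $(C,\lambda)$ if $\beta(r,k)=C\lambda^kr$ and $\lambda\in(0,1)$.

Here, the three gains used in [1] are replaced by their maximum.

### 3.3 Functional Detectability

**Definition 6 (Detectability [1, Def. 4]).** System (1) is $\delta$-IOOS if there are $\beta_x,\beta_w,\beta_y\in\mathcal{KL}$ such that the differences $\Delta$ between any two solutions on any interval $[t_0,t]$ satisfy
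$$\|\Delta z_t\|\le\max\Big\{\beta_x(\|\Delta x_{t_0}\|,t-t_0),\ \max_{t_0\le j<t}\beta_w(\|\Delta w_j\|,t-1-j),\ \max_{t_0\le j<t}\beta_y(\|\Delta y_j\|,t-1-j)\Big\}.\tag{4}$$
It is exponentially $\delta$-IOOS with $(C,\mu)$ if all three gains can be taken as $C\mu^kr$ with $\mu\in(0,1)$.

**Assumption 7 (Gain decay).** The gain $\beta_y$ satisfies $\lim_{k\to\infty}\beta_y(c_0^k,k)=0$ for some $c_0>1$.

Exponentially $\delta$-IOOS systems satisfy this assumption. So do all $\delta$-IOOS systems whose outputs lie in a set of finite diameter $r_0$, because $\beta_y$ may then be replaced by $\beta_y(\min\{r,r_0\},k)+4^{-k}r$.

**Proposition 8 ([1, Prop. 5]).** If an estimator satisfies (3), then (4) holds with $\beta_x=\beta_w=\beta_y=\beta$.

Indeed, an estimator supplied with the exact data of one solution returns that solution's $z_t$. Applying (3) to the other solution gives (4).

## 4 Estimation from Compressed Measurements

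We first construct the estimator (Section 4.1) and then establish its order and stability (Section 4.2). No constant will depend on $t_0$, so we set $t_0=0$. A *scenario* is a solution together with an arbitrary record $\bar y$ of the same length.

### 4.1 Estimator Formulation

The following observation replaces the selection of a minimizer.

**Lemma 9.** Let $g$ be a vector-valued function and $V$ a non-negative function on a non-empty set. Suppose that $\|g(s)-g(s')\|\le V(s)+V(s')$ for all $s,s'$. Then the vector defined by
$$[\operatorname{env}(g,V)]_i=\inf_s\big([g(s)]_i+V(s)\big)$$
satisfies $\|\operatorname{env}(g,V)-g(s)\|\le V(s)$ for every $s$.

*Proof.* The infimum is at most $[g(s)]_i+V(s)$, and each of its terms is at least $[g(s)]_i-V(s)$. ∎

Over an empty set, we put $\operatorname{env}=0$.

**Compression of one block.** A *block* is either $[0,1)$, for which $m=0$ and $\ell=1$, or an interval
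$$I=[a,b)=[m\ell,(m+1)\ell),\qquad \ell\in\{1,2,4,\dots\},\quad m\ge1 .$$
We write $\bar y_I$ for the stacked data on $I$, and set
$$N_I=\max_{j\in I}\varepsilon_j,\qquad \rho_b=\max_{-1\le j<b}\varepsilon_j .$$

**Lemma 10.** Let Assumption 1 hold and let $\theta\in(0,1)$. There is $B\ge1$ such that every block with $m\ge1$ admits Lipschitz maps $\psi_{I,j}:\mathbb R^{n_y}\to\mathbb R^{d_I}$, $j\in I$, and a $B^\ell$-Lipschitz map $D_I$ with
$$\Big\|D_I\Big(\sum_{j\in I}\psi_{I,j}(\bar y_j)\Big)-\bar y_I\Big\|\le B^\ell\big(N_I+\theta^b\rho_b\big)\tag{5}$$
for all scenarios on $[0,b]$, where $d_I=3(m+1)$. Under Assumption 2 in addition, one can take $d_I=4n_x$ and linear $\psi_{I,j}$. The constant $B$ depends only on $L,\theta,n_x,n_y$, and on $J,p$ in the second case. The maps do not depend on $\bar w_j$ for $j\ge b$.

The proof is given in Appendix A.1. It compares the data with the outputs generated by $\bar w$, which depend only on the $n_x$ entries of $x_a$, and applies a projection that separates these outputs.

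Some blocks are kept *uncompressed*, meaning that the sum in (5) is $\bar y_I$ itself and $D_I$ is the identity. Under Assumption 1 alone, these are the blocks with $\ell\le m+1$. When Assumption 2 is used, they are the blocks with $\ell=1$.

**Memory update.** Fix an integer $H\ge1$. We use the following terms.

- The *parent* of a block with $m\ge2$ is the block of length $2\ell$ containing it. Other blocks have no parent.
- A block is *ripe* at time $t$ if $b+H\ell\le t$, or if $\ell=1$ and $b\le t$.
- A block is *stored* at time $t$ if $a<t$ and it has no ripe parent.

The memory $\xi_t$ consists of the partial sums $\sum_{j\in I,\,j<t}\psi_{I,j}(\bar y_j)$ of all stored blocks. Ripe blocks remain ripe, so a block stored at time $t+1$ was either stored at time $t$ or begins at $t$. Hence, the memory obeys (2): the map $F_t$ discards some sums, opens new ones, and adds $\psi_{I,t}(\bar y_t)$ to those with $t\in I$. This map is Lipschitz, and it is linear when Assumption 2 is used.

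**Read-out.** For $j<t$, start at the ripe block $\{j\}$ and pass to the parent as long as there is a ripe one. This ends at a block $I$ that is ripe and stored. Let $\hat y_{j|t}$ be the part belonging to time $j$ of $D_I$ applied to the stored sum.

For a solution $s$ on $[0,t]$, define
$$V_t(s)=\max\Big\{\beta_x(\kappa\|x_0-\bar x_0\|,t),\ \max_{j<t}\beta_w(\kappa\|w_j-\bar w_j\|,t-1-j),\ \max_{j<t}\beta_y(\kappa\|y_j-\hat y_{j|t}\|,t-1-j)\Big\},\tag{6}$$
where $\kappa=1$ for exponential gains and $\kappa=2$ otherwise. The estimate is
$$\hat z_t=\operatorname{env}(z_t,V_t),\tag{7}$$
with the infimum taken over all solutions on $[0,t]$. Ripe blocks end no later than $t$, so $\hat z_t$ does not depend on $\bar w_j$ for $j\ge t$.

### 4.2 Theoretical Analysis

The first result does not involve detectability. It states that the amplification of errors in the reconstructed record grows with age at an arbitrarily small exponential rate.

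**Proposition 11.** Let Assumption 1 hold, let $c>1$ and $\theta\in(0,1)$, and choose $H$ with $c^H\ge3B/\theta$. Then every scenario satisfies
$$\|\hat y_{j|t}-y_j\|\le c^{\,t-1-j}\max_{-1\le i<t}\theta^{(j-i)_+}\varepsilon_i,\qquad 0\le j<t.\tag{8}$$
For $t\geq1$, the dimension of $\xi_t$ satisfies
$$d_t\le36(H+2)\,n_y\sqrt t.\tag{9}$$
When Assumption 2 is used, (8) holds with
$$d_t\le(2H+4)(n_y+4n_x\log_2t).\tag{10}$$

The proof is given in Appendix A.2. Combining this proposition with (4) gives the main result.

**Theorem 12.** Let system (1) be $\delta$-IOOS.

(a) It admits a $\delta$-IOS estimator of order $n_yt$.

(b) Under Assumptions 1 and 7, it admits a $\delta$-IOS estimator whose order satisfies (9) for some $H$.

(c) Under Assumptions 1, 2 and 7, it admits a $\delta$-IOS estimator with linear $F_t$ whose order satisfies (10) for some $H$.

Suppose that the system is exponentially $\delta$-IOOS with $(C,\mu)$. Then the estimator in (a) is exponentially $\delta$-IOS with $(C,\mu)$. For any $\lambda\in(\mu,1)$, those in (b) and (c) can be chosen exponentially $\delta$-IOS with $(C,\lambda)$. In all three cases, $G_t$ is then $C$-Lipschitz for every $t$.

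The proof is given in Appendix A.3. Part (a) recovers the sufficiency statement of [1], without its assumption that minimizers exist. By Proposition 8, any constants achieved by an estimator are also detectability constants. Thus, in the exponential case, compression costs nothing in $C$ and arbitrarily little in the rate.

**Corollary 13.** A system satisfying Assumption 1 is exponentially $\delta$-IOOS if and only if it admits an exponentially $\delta$-IOS estimator of order $O(\sqrt t)$. If it satisfies Assumption 1 and has bounded outputs, it is $\delta$-IOOS if and only if it admits a $\delta$-IOS estimator of order $O(\sqrt t)$. Under Assumption 2 in addition, both statements hold with $O(\log t)$.

*Proof.* **Sufficiency:** Assumption 7 holds in both cases, so Theorem 12 applies. **Necessity:** This is Proposition 8. ∎

## 5 Lower Bounds on the Order

We now show that the orders in Theorem 12 cannot be reduced over the respective system classes.

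**Theorem 14.** In each of the following cases, there is a system with the stated properties for which every $\delta$-IOS estimator according to Definition 3 obeys the stated bound.

(a) The system is scalar, time-invariant and exponentially $\delta$-IOOS, and satisfies Assumption 1. For all large $T$, $d_T\ge\lfloor\sqrt T/7\rfloor$.

(b) The system is exponentially $\delta$-IOOS and satisfies Assumptions 1 and 2. For powers of two $T$, $d_T\ge\log_2T-O(1)$.

(c) An integer sequence $M_T=o(T)$ is prescribed. The system is scalar, time-invariant and $\delta$-IOOS, and satisfies Assumption 1. For all large $T$, $d_T\ge M_T$.

(d) The system is exponentially $\delta$-IOOS and piecewise affine, but not Lipschitz uniformly in time. For powers of two $T$, $d_T\ge T/16-O(1)$.

Parts (a) and (b) match Theorem 12(b) and (c). Parts (c) and (d) show that Assumptions 7 and 1, respectively, cannot be omitted.

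The proof is given in Appendix B. In each example, $z_{T+1}$ depends on one of many past measurements, but only $y_T$ reveals which one. The estimator must therefore retain all of them. All constraint sets are full Euclidean spaces, and the argument uses only $\bar w=0$ and $\bar y=y$.

### 5.1 A Scalar System

Let $(\omega_k)_{k\ge0}$ be a non-decreasing, unbounded sequence of positive integers. Parts (a) and (c) use
$$x_{t+1}=2x_t,\qquad y_t=g(x_t)+w_t,\qquad \phi(x)=\sup_{k\ge1}\frac{\big(g(2^{-k-1}x)-|g(x/2)-k\omega_k^2|\big)_+}{\omega_k},\tag{11}$$
where $g\ge0$ is $1$-Lipschitz and $g(0)=0$.

For $\omega_k=2^k$, filling a window of $M$ measurements up to unit noise takes $2^{O(M^2)}$ trajectories. By time $T$, the dynamics have separated $2^{\Theta(T)}$ initial states. This balance explains the order $\sqrt T$.

### 5.2 A Piecewise Affine System

Let $\tau(t)$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $t$. Let $v_t=1$ if $t$ is a power of two, and let $e_t=1$ if $\tau(t)-t$ is a power of two. Both are zero otherwise. Put
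$$\pi_t=2^{\,t-\tau(t)/2-1}\,\frac{\tau(t)-t}{\tau(t)}.$$
Part (b) uses the state $x=(s,u,\chi,\zeta)$, the function $\phi(x)=\zeta$, and
$$\begin{aligned}
s_{t+1}&=16(1-e_t)s_t+[w_t]_1, & u_{t+1}&=2u_t+[w_t]_2,\\
\chi_{t+1}&=\tfrac12\max\{\chi_t,\ s_t-|u_t-\pi_t|\}, & \zeta_{t+1}&=v_t\chi_t,\qquad y_t=(s_t,v_tu_t).
\end{aligned}\tag{12}$$
The state $s$ amplifies one noise sample in each dyadic range of ages, and the hidden state $u$ selects one of the resulting pulses. Part (d) replaces the first equation by $s_{t+1}=16^t[w_t]_1$.

## 6 Discussion

### 6.1 Relation to Moving Horizon Estimation

A fixed-horizon estimator whose prior is constant, or is updated continuously, has bounded order. By Theorem 14(a), no such estimator is $\delta$-IOS for system (11), whatever its cost function. Hence, the fixed-horizon guarantees of [8, 9] do not extend to functional estimation within this class. Our lower bounds do not cover discontinuous prior updates, which can arise from non-unique minimizers.

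### 6.2 Noise Estimates Supplied Online

Treating $\bar w$ as design data is necessary for a sublinear bound. Suppose instead that $\bar w_t$ enters only as an additional argument of a continuous $F_t$. Then system (12) with $s_{t+1}=[w_t]_1$ requires $d_T\ge T/16-O(1)$ at powers of two (Appendix B.3). This system is exponentially $\delta$-IOOS and satisfies Assumptions 1 and 2.

### 6.3 Limitations

The read-out (7) still optimizes over the full horizon, and the compression maps are obtained by an existence argument. We make no claim about the cost of representing or evaluating these maps. Moreover, the lower bounds are worst-case statements. Particular systems, including linear ones, can have much smaller estimators, and we do not claim optimality within the subclass of systems with bounded outputs.

## 7 Conclusion

For Lipschitz systems with a sufficiently fast decaying detectability gain, stable functional estimation with continuous memory updates has worst-case order $\sqrt t$. For piecewise polynomial systems in this class, the worst-case order is $\log t$. This sharpens the existence theorem of [1] and shows that functional detectability alone does not provide a fixed-order estimator of this type. Computationally efficient read-outs remain open.

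## Appendix A: Proofs of Section 4

### A.1 Proof of Lemma 10

Fix a block with $m\ge1$ and put $q=n_y\ell$. We construct $S=\sum_{j\in I}\psi_{I,j}(\bar y_j)$ such that any two scenarios, the second marked by primes, satisfy
$$\|\bar y_I-\bar y_I'\|\le B^\ell\big(\|S-S'\|+N_I+N_I'+\theta^b(\rho_b+\rho_b')\big).\tag{A.1}$$
Given (A.1), define $D_I(\xi)=\operatorname{env}(\bar y_I,V)$ over the scenarios on $[0,b]$, with
$$V=B^\ell\big(\|\xi-S\|+N_I+\theta^b\rho_b\big).$$
Lemma 9 applies and gives (5). The map $D_I$ is $B^\ell$-Lipschitz, since $V$ is $B^\ell$-Lipschitz in $\xi$ for every scenario. All choices below involve only $\bar x_0$ and $\bar w_0,\dots,\bar w_{b-1}$.

**Preliminaries.** For $x\in\mathbb D$, let $Y(x)\in\mathbb R^q$ be the outputs on $I$ obtained from the state $x$ at time $a$ and the noise $\bar w$. Let $\bar x_a$ be the state reached from $\bar x_0$ under $\bar w$. Induction on time with Assumption 1 gives
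$$\|Y(x)-Y(x')\|\le L^\ell\|x-x'\|,\qquad \|\bar y_I-Y(x_a)\|\le2L^\ell N_I,\tag{A.2}$$
$$\|x_a-\bar x_a\|\le L^b\rho_b,\qquad \|\bar y_I-Y(\bar x_a)\|\le2L^b\rho_b.\tag{A.3}$$

We also need the following fact. For any $Q\geq1$ vectors $u\in\mathbb R^q$ and any $d\ge1$, there is $A\in[-1,1]^{d\times q}$ with
$$\|u\|\le2Q^{1/d}\|Au\|\quad\text{for each of these vectors.}\tag{A.4}$$
To see this, normalize the non-zero vectors to $\|u\|=1$, and draw the entries of $A$ independently and uniformly from $[-1,1]$. Some entry of $u$ has modulus one. Conditioning on the other columns of $A$ shows that each entry of $Au$ has modulus below $r$ with probability at most $r$. For $r=Q^{-1/d}/2$, the probability that (A.4) fails is therefore at most $Qr^d<1$.

Any such matrix also satisfies $\|Av\|\le q\|v\|$ for all $v$.

**Part I: Lipschitz systems.** Let $R=(L/\theta)^b\ge4$. For each integer $k$, choose a maximal subset $Z_k$ of
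$$\{x\in\mathbb D:\|x-\bar x_a\|\le R^{k+1}\}$$
whose points have mutual distances greater than $L^{-\ell}R^{k-1}$. Subdividing the cube and using $L^\ell\le R$ gives $|Z_k|\le(2R^3+1)^{n_x}\le R^{4n_x}$.

Apply (A.4) with $d=m+1=b/\ell$ to the at most $R^{8n_x}$ vectors $Y(x)-Y(x')$ with $x,x'\in Z_k$. This yields a matrix $A_k$ such that these vectors satisfy
$$\|u\|\le K\|A_ku\|,\qquad K=2(L/\theta)^{8n_x\ell}.\tag{A.5}$$

The relevant scale $k$ is unknown, so we combine all scales in three registers. For $i\in\{0,1,2\}$ and $1\le l\le q$, define $\alpha_{i,l}:(0,\infty)\to[-1,1]^{m+1}$ as follows. For each $k\equiv i \pmod 3$, it equals the $l$-th column of $A_k$ on $[R^{k-1},R^{k+1}]$, and it interpolates affinely on $[R^{k+1},R^{k+2}]$. The map $r\mapsto r\alpha_{i,l}(|r|)$, extended by zero at $r=0$, is Lipschitz with constant at most $1+2R/(R-1)\le5$.

With $v=\bar y_I-Y(\bar x_a)$, set
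$$S^{(i)}=\sum_{l=1}^q[v]_l\,\alpha_{i,l}(|[v]_l|),\qquad S=(S^{(0)},S^{(1)},S^{(2)}).$$
Grouping the terms by time defines the maps $\psi_{I,j}$.

Now consider two scenarios and put $\varrho=\rho_b+\rho_b'$. If $\varrho=0$, then $\bar y_I=\bar y_I'$ by (A.3). Otherwise, choose $k$ with $R^k<2L^b\varrho\le R^{k+1}$, and let $i\equiv k\pmod 3$. Then
$$R^{k-1}\le2\theta^b\varrho.\tag{A.6}$$
By (A.3), all entries of $v$ and $v'$ have modulus at most $R^{k+1}$. In $S^{(i)}$, those of modulus at least $R^{k-1}$ are multiplied by the corresponding column of $A_k$. Hence,
$$\|S^{(i)}-A_kv\|\le2qR^{k-1},$$
and the same holds for the second scenario.

By (A.3) and maximality, $x_a$ and $x_a'$ lie within $L^{-\ell}R^{k-1}$ of points $x,x'\in Z_k$. For $u=Y(x)-Y(x')$, (A.2) gives
$$\delta:=\|v-v'-u\|\le2L^\ell(N_I+N_I')+2R^{k-1}.$$
Using (A.5), we obtain
$$\|\bar y_I-\bar y_I'\|\le\delta+K\|A_ku\|\le\delta+K\big(\|S-S'\|+4qR^{k-1}+q\delta\big).$$
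With (A.6), this is (A.1) with $16KqL^\ell$ in place of $B^\ell$. Since $q\le(2n_y)^\ell$, this factor is at most $B^\ell$ for a constant $B$ of the stated kind.

**Part II: Piecewise polynomial systems.** We use Warren's bound [18] in the form of [19, Cor. 2.1]: if $r\ge n$, then $r$ real polynomials of degree at most $D$ in $n$ variables attain at most $(8\mathrm eDr/n)^n$ sign patterns in $\{-,0,+\}^r$.

By Assumption 2, at each point of $\mathbb D^2$ the difference $Y(x)-Y(x')$ agrees with one of at most $J^{2\ell}$ polynomial maps $P:\mathbb R^{2n_x}\to\mathbb R^q$ of degree at most $p^\ell$. Put
$$\Gamma=33(Jp)^\ell q^2,\qquad \Lambda=16n_xq^2\Gamma.$$
For each $P$, consider the $q^2(2\Lambda+1)$ polynomials
$$[P]_i-\frac{k}{\Lambda}[P]_l,\qquad 1\le i,l\le q,\quad k\in\{-\Lambda,\dots,\Lambda\}.$$
At a point where $P\ne0$, their signs determine an index $l$ maximizing $|[P]_l|$ and the sign of $[P]_l$. They also locate each ratio $[P]_i/[P]_l$ in an interval of length $1/\Lambda$. Thus, they determine $P/\|P\|$ up to $1/\Lambda$.

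Let $U$ be the set of normalized non-zero differences $Y(x)-Y(x')$. If $U$ is empty, take $A=0$ below. Otherwise, choose one element of $U$ for each map $P$ and each sign pattern that occurs. This gives a $1/\Lambda$-net of $U$ with at most
$$J^{2\ell}(33p^\ell q^2\Lambda)^{2n_x}\le(\Gamma\Lambda)^{2n_x}$$
points. Apply (A.4) to this net with $d=4n_x$. Since $\Lambda\ge16q^2\Gamma$, every $u\in U$ satisfies
$$\|Au\|\ge\frac1{2\sqrt{\Gamma\Lambda}}-\frac q\Lambda\ge\frac1K,\qquad K:=4\sqrt{\Gamma\Lambda}.$$

Set $S=A\bar y_I$ and $u=Y(x_a)-Y(x_a')$. By (A.2),
$$\delta:=\|\bar y_I-\bar y_I'-u\|\le2L^\ell(N_I+N_I'),$$
and therefore
$$\|\bar y_I-\bar y_I'\|\le\delta+K(\|S-S'\|+q\delta).$$
The constant $K=16\sqrt{n_x}\,q\Gamma$ grows at most exponentially in $\ell$, so (A.1) follows. ∎

### A.2 Proof of Proposition 11

**Error.** Let $P_j$ denote the maximum in (8), and let $I$ be the block used to compute $\hat y_{j|t}$. If $I$ is uncompressed, the error is at most $\varepsilon_j\le P_j$.

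Otherwise, $\ell\ge2$, and ripeness gives $t-1-j\ge t-b\ge H\ell$. For $i\in I$ we have $(j-i)_+\le\ell$, and for $-1\le i<b$ we have $(j-i)_+\le b$. Hence, $N_I\le\theta^{-\ell}P_j$ and $\theta^b\rho_b\le P_j$. By (5),
$$\|\hat y_{j|t}-y_j\|\le\big(B^\ell(\theta^{-\ell}+1)+1\big)P_j\le(3B/\theta)^\ell P_j\le c^{H\ell}P_j\le c^{\,t-1-j}P_j .$$

**Dimension.** The parent of a stored block with $m\ge2$ ends no later than $a+2\ell$ and is not ripe. Therefore,
$$t-2(H+1)\ell<a<t.$$
Including the blocks with $m\le1$, at most $2H+4$ blocks of each length are stored. All stored blocks satisfy $\ell\le t$ and $m+1\le2t/\ell$.

Under Assumption 1 alone, each stored block takes at most $3n_y\min\{\ell,2t/\ell\}$ numbers. Summing two geometric series gives
$$\sum_{\ell=1,2,4,\dots}\min\{\ell,2t/\ell\}\le4\sqrt{2t}\le6\sqrt t,$$
which proves (9). When Assumption 2 is used, blocks of length one take $n_y$ numbers. The others take $4n_x$ numbers and have at most $\log_2t$ different lengths, which proves (10). ∎

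### A.3 Proof of Theorem 12

Each gain satisfies $\beta(r+r',k)\le\beta(\kappa r,k)+\beta(\kappa r',k)$. Thus, (4) and the triangle inequality give
$$\|z_t(s)-z_t(s')\|\le V_t(s)+V_t(s')$$
for any two solutions. By Lemma 9, the true solution $s$ satisfies
$$\|z_t-\hat z_t\|\le V_t(s).\tag{A.7}$$

For (a), store all data and take $\hat y_{j|t}=\bar y_j$. Then (A.7) is (3), with the constants $(C,\mu)$ in the exponential case.

For (b) and (c), the orders follow from Proposition 11. It remains to bound the last term in (6). We use
$$(t-1-j)+(j-i)_+\ge t-1-i.\tag{A.8}$$

**Exponential gains.** Choose $c=\lambda/\mu$ and $\theta=\lambda$. By (8) and (A.8),
$$C\mu^{t-1-j}\|\hat y_{j|t}-y_j\|\le C\max_{-1\le i<t}\lambda^{t-1-i}\varepsilon_i.$$
The other terms in (6) obey the same bound, which proves (3) with $(C,\lambda)$.

For a compressed ripe block, $B^\ell\le c^{H\ell}\le c^{t-1-j}$. Hence, $\hat y_{j|t}$ is always $c^{t-1-j}$-Lipschitz in $\xi_t$. Since $\mu c<1$, each $V_t(s)$ is $C$-Lipschitz in $\xi_t$, and so is $G_t$. In case (a), the same argument applies with $c=1$.

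**General gains.** Choose $c\in(1,c_0)$ and $\theta=1/2$, and define
$$\gamma(r,n)=\sup\{\beta_y(2c^k\theta^lr,k):k,l\ge0,\ k+l\ge n\}.$$
By (8) and (A.8), the last term in (6) is at most $\max_{-1\le i<t}\gamma(\varepsilon_i,t-1-i)$. The function $\gamma$ is non-decreasing in $r$ and non-increasing in $n$.

Fix $\bar r,\eta>0$. By Assumption 7, there is $k_0$ such that $\beta_y(2c^k\bar r,k)\le\eta$ for all $k\ge k_0$. Treating the indices $k<k_0$ separately gives
$$\gamma(r,n)\le\max\big\{\eta,\ \beta_y(2c^{k_0}\theta^{(n-k_0)_+}r,0)\big\},\qquad r\le\bar r.$$
Thus, $\gamma$ is finite, tends to zero as $n\to\infty$, and tends to zero as $r\to0$. Consequently,
$$\tilde\gamma(r,n)=2^{-n}r+\int_1^2\gamma(\sigma r,n)\,d\sigma$$
is a $\mathcal{KL}$ function with $\tilde\gamma\ge\gamma$. Inequality (A.7) now gives (3) with
$$\beta(r,k)=\max\{\beta_x(2r,k),\ \beta_w(2r,k),\ \tilde\gamma(r,k)\}.$$
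∎

## Appendix B: Proof of Theorem 14

### B.1 A Topological Lemma

Fix a $\delta$-IOS estimator with gain $\beta$, and take $t_0=0$, $\bar x_0=0$ and $\bar w=0$.

**Lemma 15.** Let $\mathcal I$ be a finite index set. Let $\bar y_0(\eta),\dots,\bar y_{T-1}(\eta)$ depend continuously on $\eta\in[0,1]^{\mathcal I}$, and let a value $\bar y_T^{(k)}$ be given for each $k\in\mathcal I$. Suppose that, for every $\eta$ and $k$, some solution on $[0,T+1]$ has these outputs, satisfies $\varepsilon_j\le2$ for all $j$, and has
$$z_{T+1}=\Gamma_k\eta_k\quad\text{whenever }\eta_k\in\{0,1\}.$$
If $\Gamma_k>2\beta(2,0)$ for all $k\in\mathcal I$, then $d_T\ge|\mathcal I|$.

*Proof.* The Borsuk–Ulam theorem [20] states that every continuous map from the sphere $S^{M-1}$ to $\mathbb R^{M-1}$ identifies two antipodal points. Suppose that $d_T<|\mathcal I|$. Since $\xi_T$ is continuous in $\eta$, two points $\eta$ and $\mathbf 1-\eta$ on the boundary of the cube give the same $\xi_T$. In some coordinate $k$, one of them equals $0$ and the other equals $1$.

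Continue both records with $\bar y_T^{(k)}$. The two estimates at time $T+1$ coincide, whereas the true values differ by $\Gamma_k$. By (3), each error is at most $\beta(2,0)$, a contradiction. ∎

### B.2 Proof of Parts (a) and (c)

**Detectability.** System (11) satisfies Assumption 1, and $\phi$ is finite because $g(x)\le|x|$. Extend solutions to times before $t_0$ by $x_j=2^{j-t_0}x_{t_0}$. Then
$$z_t=\sup_{k\ge1}\frac{\big(g(x_{t-1-k})-|g(x_{t-1})-k\omega_k^2|\big)_+}{\omega_k}.\tag{B.1}$$
For two solutions, it follows that
$$|\Delta z_t|\le2\sup_{k\ge0}\frac{|\Delta g(x_{t-1-k})|}{\omega_k}.$$
For $k<t-t_0$, the numerator is at most $|\Delta y_{t-1-k}|+|\Delta w_{t-1-k}|$. For $k\ge t-t_0$, it is at most $|\Delta x_{t_0}|$. Hence, (4) holds with all three gains equal to $4r/\omega_k$.

**Choice of the weights.** We need integers $M_T\to\infty$ such that, for all large $T$,
$$M_T\log_2(2\omega_{2M_T})\le T/16.\tag{B.2}$$
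For (a), take $\omega_k=2^k$ and $M_T=\lfloor\sqrt T/7\rfloor$. The system is then exponentially $\delta$-IOOS with $(4,1/2)$.

For (c), enlarge the prescribed sequence so that $M_T\ge\sqrt T$, while keeping $M_T=o(T)$. Then $r_T=T/(16M_T)\to\infty$. Choose $T_1$ with $r_T\ge1$ for all $T\ge T_1$, and set
$$\omega_k=\big\lfloor\min\{2^{r_T-1}:T\ge T_1,\ 2M_T\ge k\}\big\rfloor.$$
This sequence is positive, non-decreasing and unbounded, and it satisfies (B.2).

**Construction of $g$.** Let $\mathcal I_T=\{M_T+1,\dots,2M_T\}$. Consider all triples $(T,n,k)$ with $T\ge T_0$, $k\in\mathcal I_T$, and an integer vector $n=(n_i)_{i\in\mathcal I_T}$ satisfying $0\le n_i\le\omega_i^2$. Here, $T_0$ is a large constant. Enumerate the triples by $\nu=1,2,\dots$ in order of increasing $T$.

By (B.2), at most $T2^{T/8}$ triples have a given first entry $T$. The index of such a triple therefore satisfies $\nu\le T^22^{T/8}$.

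Put $x^\nu=1+1/(\nu+1)\in(1,3/2]$. The points $2^jx^\nu$, with $j$ any integer, are distinct. Moreover, $2^jx^\nu$ has distance at least $2^j/(\nu+2)^2$ from all the others. For the $\nu$-th triple, assign the values
$$g_0(2^{T-i}x^\nu)=n_i\quad(i\in\mathcal I_T),\qquad g_0(2^Tx^\nu)=k\omega_k^2,$$
and assign zero to all remaining points $2^jx^\nu$.

By (B.2), these values are at most $T2^{T/8}$, and they occur at exponents $j\ge7T/8$. The corresponding distances are at least $2^{5T/8}/(9T^4)$. Thus, for large $T_0$, each assigned value is at most the distance from its point to every other point. In particular, $g_0(x')\le x'$ at each of these points $x'$. It follows that
$$g(x)=\sup_{x'}\big(g_0(x')-|x-x'|\big)_+$$
is finite, non-negative and $1$-Lipschitz, vanishes at zero, and extends $g_0$.

**Lower bound.** For $\eta\in[0,1]^{\mathcal I_T}$, let $\bar y_{T-i}=\eta_i\omega_i^2$ for $i\in\mathcal I_T$, and let all other data before time $T$ be zero. Let $\bar y_T^{(k)}=k\omega_k^2$.

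Given $\eta$ and $k$, start (11) at the point $x^\nu$ belonging to $(T,n,k)$ with $n_i=\lfloor\eta_i\omega_i^2\rfloor$. The noise $w_j=\bar y_j-g(x_j)\in[0,1)$ produces the prescribed outputs, and all $\varepsilon_j$ are at most $2$.

For $i\ne k$, monotonicity of $\omega$ gives
$$|k\omega_k^2-i\omega_i^2|\ge\omega_i^2\ge g(x_{T-i}).$$
Thus, only the term with index $k$ survives in (B.1), and $z_{T+1}=n_k/\omega_k$. Lemma 15 applies with $\Gamma_k=\omega_k\ge\omega_{M_T}$, which exceeds $2\beta(2,0)$ for large $T$. Hence, $d_T\ge M_T$. ∎

### B.3 Proof of Parts (b) and (d)

**Detectability.** System (12) satisfies Assumption 1, and it satisfies Assumption 2 with $J=3$ and $p=1$. For two solutions on $[t_0,t]$, put $\delta_j=\max\{\|\Delta y_j\|,\|\Delta w_j\|\}$.

If $t=t_0$, then $|\Delta z_t|\le\|\Delta x_{t_0}\|$. If $t>t_0$ and $v_{t-1}=0$, then $\Delta z_t=0$. In the remaining case, put $T=t-1$, so that $\Delta z_t=\Delta\chi_T$ and $|\Delta u_T|\le\delta_T$. Backward induction with $|\Delta u_j|\le(|\Delta u_{j+1}|+\delta_j)/2$ gives
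$$|\Delta u_j|\le\max_{j\le i\le T}\delta_i.$$
Moreover, $|\Delta s_j|\le\delta_j$, and
$$|\Delta\chi_{j+1}|\le\tfrac12\max\{|\Delta\chi_j|,\ |\Delta s_j|+|\Delta u_j|\}.$$
Iterating the last inequality yields
$$|\Delta z_t|\le2\max\Big\{2^{-(t-t_0)}\|\Delta x_{t_0}\|,\ \max_{t_0\le i<t}2^{-(t-1-i)}\delta_i\Big\}.$$
The system is therefore exponentially $\delta$-IOOS with $(2,1/2)$. This argument does not use the equation for $s$, so it covers both variants as well.

**Lower bound in (b).** Choose an integer $k_0\ge1$ with $8^{k_0}/16>2\beta(2,0)$. Let $T$ be a large power of two, and let $\mathcal I$ consist of the powers of two in $[k_0,T/16]$. Given $\eta\in[0,1]^{\mathcal I}$ and $k\in\mathcal I$, take $x_0=0$ and
$$[w_{T-2i}]_1=\eta_i\quad(i\in\mathcal I),\qquad [w_{T/2}]_2=k/T,$$
with all other noise entries zero.

The state $s$ is reset at the times $T-2i$ and $T-i$, and not in between. It is also reset at time $T-1$. Consequently, for $i\in\mathcal I$ and $j\le T$,
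$$s_{T-i}=16^{i-1}\eta_i,\qquad 0\le s_j\le2^{T/4},\qquad s_j=0\ \text{ if }j\le7T/8\text{ or }j=T.\tag{B.3}$$

We have $u_j=0$ for $j\le T/2$, and $u_j=2^{j-T/2-1}k/T$ for $T/2<j\le T$. The outputs before time $T$ are thus $(s_j,0)$, which are linear in $\eta$ and independent of $k$. The output $y_T=(0,u_T)$ is independent of $\eta$.

At $j=T-k$, we have $u_j=\pi_j$. At every other $j\in(7T/8,T)$,
$$|u_j-\pi_j|\ge2^{3T/8}/T\ge2^{T/4}$$
for large $T$. Together with (B.3), this shows that $s_j-|u_j-\pi_j|\le0$ for all $j<T$ other than $T-k$. Therefore,
$$z_{T+1}=\chi_T=2^{-k}s_{T-k}=\frac{8^k}{16}\,\eta_k.$$
Lemma 15 gives $d_T\ge|\mathcal I|=\log_2T-O(1)$.

**Lower bound in (d).** Let $\mathcal I$ contain all integers in $[k_0,T/16]$. With $s_{t+1}=16^t[w_t]_1$, the choice
$$[w_{T-i-1}]_1=16^{2i-T}\eta_i\in[0,1],\qquad i\in\mathcal I,$$
again produces (B.3). The rest of the argument is unchanged and gives $d_T\ge T/16-O(1)$.

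**The claim in Section 6.2.** With $s_{t+1}=[w_t]_1$ and the same index set as in (d), take
$$[w_{T-i-1}]_1=[\bar w_{T-i-1}]_1=16^{i-1}\eta_i,$$
and let all other entries of $\bar w$ be zero. Then (B.3) holds and all $\varepsilon_j$ are at most $1$. The proof of Lemma 15 applies with $(\bar w_j,\bar y_j)$ as the data at time $j$, and gives $d_T\ge T/16-O(1)$. ∎
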